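\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dob}{dob}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial bounds on the forgetting time of misspecified filters with Gaussian-perturbed observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long a misspecified filter takes to forget its initial distribution. The likelihood is a natural exponential family, for instance Gaussian, and the data are a fixed sequence plus independent Gaussian noise of any positive variance. Doeblin-type arguments give a forgetting time exponential in $B$, the logarithm of the Doeblin constant, and without the noise this is unavoidable. We show that the noise makes the time polynomial in $B$ for every finite-state model with distinct emission laws and positive, possibly time-dependent, transition matrices. If the emission parameters are affinely independent, the time is $O(B^2)$ with an explicit constant, and this order is attained. On general state spaces we obtain a polynomial bound in $V$-norm, under a weighted Doeblin condition with tail bounds and either a spanning or a monotonicity condition. The same method shows that Gaussian directed polymers on a $d$-dimensional discrete torus of side $L$ forget in time $O(L^{d+2}\log L)$.

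\medskip
\textit{Keywords:} Nonlinear filtering, misspecification, random environment, Imry--Ma argument, $V$-norm
\end{abstract}

\section{Introduction}

Consider a Markov chain $(X_n)_{n\ge0}$ on a Polish space $\X$, with initial law $\lambda$ and transition kernels $f_n$. It is seen through conditionally independent observations $Y_n\in\R^p$ with densities $g(X_n,\cdot)$. The filter is defined by $\Pi_0^\lambda=\lambda$ and
\[
\Pi_n^\lambda(\dd z)\ \propto\ g(z,Y_n)\int\Pi^\lambda_{n-1}(\dd x)f_n(x,\dd z).
\]
In practice $\lambda$ is a guess, and the data do not come from the model. One therefore wants to know how many observations are needed before $\Pi^\lambda_n$ stops depending on $\lambda$.

One body of work tolerates misspecification, because it draws its contraction from a Doeblin condition. It includes \citet{AZ} and \citet{LM}, who build on \citet{Birkhoff}, and, for non-compact spaces, \citet{DFMP} and \citet{GW}. The last of these proves exponential forgetting in $V$-norm for stationary ergodic data. These methods give very long time scales. If the transition densities have cross-ratios as large as $e^B$, the resulting forgetting time is exponential in $B$. Large $B$ is common: for a signal with Gaussian noise of variance $\varepsilon$, it is of order $1/\varepsilon$.

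A second body of work draws its contraction from the information in the observations \citep{COC,Chigansky,vH}. It applies to slowly mixing signals, but it relies on the data being generated by the model. Some hypothesis on the data is needed, since there are stationary ergodic data for which the forgetting time really is exponential in $B$ (Section~\ref{sec:discussion}).

We show that, for large classes of models, a little independent noise is a sufficient hypothesis. Suppose that
\begin{equation}\label{eq:data}
g(z,y)=g_0(y)\exp\{\ip{y}{\vartheta(z)}-\Lambda(z)\},\qquad Y_n=y_n+\sigma W_n,
\end{equation}
where $(y_n)$ is deterministic, $\sigma>0$, and the $W_n$ are independent standard Gaussian vectors. This is smoothed analysis in the sense of \citet{ST}. The sequence $(y_n)$ need not be stationary or related to the model. Our results are as follows.
\begin{itemize}
\item Let $\X$ have $N$ points, let the transition matrices have cross-ratios at most $e^B$, and let $\vartheta$ be injective. Then for every $(y_n)$ the forgetting time is at most $(CB)^{c\log N}$, where $c$ is absolute and $C$ depends only on $\sigma\vartheta$. Scalar observations are allowed.
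\item If the vectors $\vartheta(z)$ are also affinely independent, the time is $O(B^2/\sigma^2)$. For orthonormal vectors the bound is of order $NB^2/\sigma^2$, and this order is attained when $\sigma\le1$ and $B$ is large.
\item On general spaces, a polynomial bound holds in $V$-norm under a weighted Doeblin condition with tail bounds, provided that the model is scalar and monotone or that the coordinates of $\vartheta$ span enough functions.
\end{itemize}
The noise multiplies the kernels by diagonal factors, so it leaves their cross-ratios unchanged. The gain comes from the mechanism of \citet{IM}. Two explanations of the data that stay apart for $n$ steps should differ in log-likelihood by about $\sigma\sqrt n$, while switching between them costs only about $B$. The difficulty is that the competing explanations depend on the noise, including its future. We deal with this by perturbing the data in directions computed from the past.

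Section~\ref{sec:setup} gives the setup, the main results and comparisons with earlier work. Section~\ref{sec:discussion} contains examples and lower bounds. The main proofs are in Section~\ref{sec:proofs}.

\section{Nonnegative kernels in a noisy environment}\label{sec:setup}

\subsection{Definitions and assumptions}

Let $W_1,W_2,\dots$ be independent standard Gaussian vectors in $\R^p$, and let $\F_k=\sigma(W_1,\dots,W_k)$. For $k\ge1$ we are given a $\sigma$-finite measure $\mu_k$ on $\X$, a measurable $A_k:\X^2\to[0,\infty)$ and a continuous $h_k:\X\to\R^p$, all deterministic. Put
\[
Q_k(x,\dd z)=A_k(x,z)e^{\ip{W_k}{h_k(z)}}\mu_k(\dd z),\qquad
\eta_n^\lambda=\frac{\lambda Q_1\cdots Q_n}{\lambda Q_1\cdots Q_n(\X)}.
\]
Fix a continuous $V:\X\to[1,\infty)$. We write $\|\varphi\|_V=\sup|\varphi|/V$ for functions and $\|\nu\|_V=\sup_{|\varphi|\le V}|\nu(\varphi)|$ for signed measures. The choice $V=1$ gives $\|\nu\|_{\rm tv}$. Let $\osc_F\varphi=\sup_F\varphi-\inf_F\varphi$, with $F$ omitted when $F=\X$.

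The following assumptions concern general state spaces. The constants $B\ge1$, $D>0$ and $\delta\ge0$ do not depend on $k$.

\begin{itemize}
\item[(A)] \emph{Weighted Doeblin condition.} Each $\mu_k$ is a probability measure, $A_k=e^{c_k}$ with $c_k(x,\cdot)$ continuous, and
\[
|c_k(x,z)|\le BV(z),\qquad \mu_k(e^{V^2})\le e^{B^2},\qquad \E\|\ip{W_k}{h_k}\|_V^2\le B^2 .
\]
\item[(S)] \emph{Spanning.} For every probability measure $\nu$ and measurable $u:\X\to[0,1]$, the function
\[
\bar u(z)=\frac{\int\nu(\dd x)A_k(x,z)u(x)}{\int\nu(\dd x)A_k(x,z)}
\]
satisfies $\|\bar u-a_0-\ip a{h_k}\|_V\le\delta$ for some $a_0\in\R$ and $a\in\R^p$ with $|a|^2\le D$.
\item[(M)] \emph{Monotonicity.} $\X\subseteq\R$, $p=1$, $A_k=e^{c_k}$, and for $x\le x'$, $z\le z'$,
\[
0\le c_k(x',z')-c_k(x',z)-c_k(x,z')+c_k(x,z)\le\sqrt D\,\{h_k(z')-h_k(z)\}.
\]
\end{itemize}

By the \emph{finite setting} we mean that $\X=\{1,\dots,N\}$ with $N\ge2$, $V=1$, $\mu_k$ is counting measure and $h_k=h$ for all $k$. There we use the following assumption.
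\begin{itemize}
\item[(F)] Each $A_k$ is positive, and $A_k(x,z)A_k(x',z')\le e^BA_k(x,z')A_k(x',z)$ for all $x,x',z,z'$.
\end{itemize}
Hilbert's projective distance is $\dH(\nu,\nu')=\osc\log(\nu'/\nu)$. Summing the inequality in (F) gives
\begin{equation}\label{eq:diam}
\dH(\nu A_k,\nu'A_k)\le B\quad\text{for all nonzero }\nu,\nu'\ge0 .
\end{equation}
We also define
\[
D(h)=\sup_{u\in[0,1]^N}\inf\{|a|^2:\ \ip ah-u\text{ is constant on }\X\}.
\]
This is finite exactly when $h(1),\dots,h(N)$ are affinely independent, and then (S) holds with $D=D(h)$ and $\delta=0$. If $h(x)=\sigma e_x$ with $(e_x)$ orthonormal, then $D(h)\le N/(4\sigma^2)$.

Finally, for a given initial measure $\lambda$ and $n\ge1$, define
\[
\ell_n(z)=\log\int\lambda Q_1\cdots Q_{n-1}(\dd x)A_n(x,z),\qquad
P_{n,n-1}(z,\dd x)\propto\eta^\lambda_{n-1}(\dd x)A_n(x,z),
\]
where $P_{n,n-1}$ is normalised to be a Markov kernel. Put $P_{n,k}=P_{n,n-1}\cdots P_{k+1,k}$ and $P_{n,n}=\mathrm{Id}$. Under the path law proportional to $\lambda(\dd x_0)\prod_jQ_j(x_{j-1},\dd x_j)$, the measure $P_{n,k}(z,\cdot)$ is the law of $X_k$ given $X_n=z$. Such backward kernels are a standard tool; see \citet{Sinai} and \citet{CL}. We shall use repeatedly that \emph{$\ell_n$ and $P_{n,k}$ are $\F_{n-1}$-measurable}.

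\subsection{Instances of the general setup}

\begin{description}
\item[Filters.] Under \eqref{eq:data}, take $h_k=\sigma\vartheta$ and $A_k(x,z)\mu_k(\dd z)\propto f_k(x,\dd z)g(z,y_k)$. Then $\eta_n^\lambda=\Pi_n^\lambda$. In the finite setting (F) involves only the $f_k$, so $(y_k)$ is unrestricted. By conditioning, $(y_k)$ may also be any random sequence independent of $(W_k)$.
\item[Directed polymers.] Take $A_k$ to be a random walk kernel on a finite graph, and $h(x)=\beta e_x$. Then $\eta_n^\lambda$ is the endpoint law of the polymer in an i.i.d.\ Gaussian environment at inverse temperature $\beta$.
\end{description}

\subsection{Statements of the main results}

\begin{thm}\label{thm:finite}
In the finite setting, consider the inequality
\begin{equation}\label{eq:forget}
\E\,\dH(\eta_n^\lambda,\eta_n^{\lambda'})\le 2^{-\lfloor n/T\rfloor}\dH(\lambda,\lambda')
\quad\text{for all $n$ and all positive $\lambda,\lambda'$.}
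\end{equation}
\begin{itemize}
\item[(a)] If {\rm(F)} holds and $h$ is injective, then \eqref{eq:forget} holds with some $T\le(C_hB)^{c\log N}$. Here $c$ is an absolute constant and $C_h$ depends only on the map $h$.
\item[(b)] If {\rm(F)} holds and $D(h)<\infty$, then \eqref{eq:forget} holds with $T=1+\lceil1024\,D(h)B^2\rceil$.
\item[(c)] If $D(h)<\infty$ and the $A_k$ are any nonnegative matrices without a zero row, then for positive $\lambda,\lambda'$ and $n\ge1$,
\[
\E\|\eta_n^\lambda-\eta_n^{\lambda'}\|_{\rm tv}^2\le\tfrac12\,\dH(\lambda,\lambda')^2\sqrt{D(h)/n}.
\]
\end{itemize}
\end{thm}

In (a) and (b), priors with zero entries are handled by starting at time $1$ and using \eqref{eq:diam}. Part (c) requires no mixing of the signal.

\begin{thm}\label{thm:V}
Assume {\rm(A)}, and either {\rm(M)} or {\rm(S)} with $\delta=10^{-6}B^{-2}$, in both cases with $D\ge1$. There is an absolute constant $C$ such that, with $T=\lceil CDB^4\rceil$,
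\[
\E\|\eta_n^\lambda-\eta_n^{\lambda'}\|_V\le T\,2^{-n/T}
\]
for all probability measures $\lambda,\lambda'$ and all $n\ge1$. Consequently, almost surely,
\[
\limsup_{n\to\infty}n^{-1}\log\|\eta_n^\lambda-\eta_n^{\lambda'}\|_V\le-(\log2)/T.
\]
\end{thm}

The proofs rest on two estimates for the backward kernels. The first gives Theorem~\ref{thm:finite}(b) and Theorem~\ref{thm:V}.

\begin{prop}\label{prop:core}
Assume {\rm(A)}, or the finite setting with all $\ell_k$ finite. Let $u:\X\to[0,1]$ be measurable, let $F\subseteq\X$ be finite, let $b:F\to\R$ be deterministic, and let $q>0$ and $n\ge2$. Under {\rm(S)},
\begin{equation}\label{eq:core}
\E\osc_F(P_{n,0}u)\le\frac2q\,\E\osc_F(\ell_n-b)+q\sqrt{\frac D{n-1}}+2\delta M+\frac{q\delta^2M^2}2,
\end{equation}
where $M^2=\max_{1\le k<n}\E\max_{z\in F}P_{n,k}(V^2)(z)$. Under {\rm(M)}, the same bound holds with $\delta=0$ for nondecreasing $u$.
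\end{prop}

The second gives Theorem~\ref{thm:finite}(a), in which the noise may have far fewer dimensions than there are states. Write $\dob(P)=\frac12\max_{z,z'}\|P(z,\cdot)-P(z',\cdot)\|_{\rm tv}$ for the Dobrushin coefficient.

\begin{prop}\label{prop:lowrank}
In the finite setting, assume {\rm(F)} and that $h$ is injective. There is an integer $T\le(C_hB)^{c\log N}$, depending only on $h$ and $B$, such that $\E\dob(P_{T,0})\le1/2$ for every $\lambda$.
\end{prop}

\subsubsection*{Comparison with \citet{GW}}

Their rate is governed by the factor $1-(\epsilon^-/\epsilon^+)^2$, where $\epsilon^\pm$ are the constants of a local Doeblin set. The time scale they obtain is thus exponential in $\log(\epsilon^+/\epsilon^-)$. Theorem~\ref{thm:V} is polynomial in the corresponding logarithmic constant, is non-asymptotic, and needs no stationarity. It does not contain their theorem. They need no added noise and no analogue of (S) or (M), and their drift condition allows signals with unbounded conditional mean, which (A) excludes.

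\subsubsection*{Comparison with work on random fields and random matrices}

\citet{AW} made the Imry--Ma argument rigorous, and \citet{DHP} quantified it for general spin systems. Their conclusions concern averages of the observable to which the noise is coupled. Forgetting requires control of whole conditional laws, uniformly over the boundary conditions. Lemma~\ref{lem:bessel} below is the classical variance bound from that theory; the functional and the adapted directions to which we apply it appear to be new. For two states our model includes the random field Ising chain, where the length scale $B^2/\sigma^2$ is well known; see \citet{IM} and, for the Lyapunov exponent, \citet{GG}.

\citet{AFGQ} and \citet{BDQ} bound Lyapunov gaps of arbitrary bounded matrix sequences under noise that perturbs the whole matrix. Our noise is diagonal and may be one-dimensional. For kicked Hamilton--Jacobi equations, \citet{IKZ} prove exponential convergence at zero viscosity under random forcing, and \citet{KZZ} obtain a rate uniform in the viscosity for a fixed potential with a unique nondegenerate minimum. Both rest on hyperbolicity of a minimising orbit, which is not used here.

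\section{Discussion}\label{sec:discussion}

\subsection{A nonlinear state-space model}

Let $\X=\R^d$ and $\varepsilon,\sigma\in(0,1]$. Consider the model
\[
X_n=a_n(X_{n-1})+\sqrt\varepsilon\,\xi_n,\qquad Y_n=H(X_n)+\sqrt\varepsilon\,\xi'_n,
\]
where $\xi_n,\xi_n'$ are independent standard Gaussian vectors and the $a_n$ are measurable with $|a_n|\le1$. The filter is run on data $y_n+\sigma W_n$, where the coordinates of the $y_n$ are bounded by $\bar y$. Put $V(z)=\max\{1,|z|/2\}$.

\begin{prop}\label{prop:ssm}
Let $d=p=1$ and $H(z)=z$, and let each $a_n$ be nondecreasing. Then the conclusion of Theorem~\ref{thm:V} holds with $T\le C(1+\bar y)^4\sigma^{-2}\varepsilon^{-4}$, for an absolute constant $C$.
\end{prop}

\begin{proof}
Take $\mu_k=\mathcal N(0,\varepsilon/2)$, $h_k(z)=\sigma z/\varepsilon$ and
\[
c_k(x,z)=\{za_k(x)-a_k(x)^2/2+y_kz\}/\varepsilon .
\]
Then (A) holds with $B=3(1+\bar y)/\varepsilon$. The double difference in (M) equals $(z'-z)(a_k(x')-a_k(x))/\varepsilon$, so (M) holds with $D=4/\sigma^2$.
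\end{proof}

The noise cannot be omitted. Take $\sigma=0$ and $y_n=0$, and let $a_n(x)=1$ for $x\ge0$ and $a_n(x)=-1$ otherwise. Then $Q_k(x,\cdot)$ is a constant multiple of $\mathcal N(a_k(x)/2,\varepsilon/2)$. The sign of the state is therefore a Markov chain with switching probability $\varpi\le e^{-1/(4\varepsilon)}$, and
\[
\|\Pi_n^{\delta_1}-\Pi_n^{\delta_{-1}}\|_{\rm tv}\ge2(1-2\varpi)^n .
\]
Constant data are stationary and ergodic, so ergodicity alone cannot give a polynomial bound.

\begin{remark}
In any dimension and without monotonicity, (S) holds for a sufficiently fine array of sensors. Put $B=C_1\varepsilon^{-2}$ and $\delta=10^{-6}B^{-2}$. Let $H=(\chi_1,\dots,\chi_p)$ consist of continuous nonnegative functions whose supports have diameter at most $\varepsilon\delta$. Suppose that $\sum_j\chi_j\le1$, with equality on $\{|z|\le2/\delta\}$, and that $p\le C_d(\varepsilon\delta^2)^{-d}$, as can be arranged with a grid.

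Then (A) holds with $\mu_k=\mathcal N(0,\varepsilon I)$ and $h_k=\sigma H/\varepsilon$, if $C_1=C_1(d,\bar y)$ is large. The function $\bar u$ in (S) is $\varepsilon^{-1}$-Lipschitz. Hence $\|\bar u-\sum_j\bar u(z_j)\chi_j\|_V\le\delta$ for any points $z_j$ in the supports, and $D=p/\sigma^2$ is admissible. This gives $T\le C(d,\bar y)\sigma^{-2}\varepsilon^{-9d-8}$.
\end{remark}

\subsection{Lower bounds}

The next result shows that injectivity cannot be dropped from Theorem~\ref{thm:finite}(a), that part (b) has the right order, and that part (a) cannot be made polynomial in $N$ as well.

\begin{prop}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. In each case below, with $B\ge16$, there is a stochastic matrix $A_k=A$ satisfying {\rm(F)} for which \eqref{eq:forget} forces the stated bound.
\begin{itemize}
\item[(i)] If $h=0$, then $T\ge ce^{B/4}$.
\item[(ii)] If $N$ is even and $h(x)=\sigma e_x$ with $\sigma\le1$, then $T\ge c\min\{NB^2/\sigma^2,\,e^{B/4}\}$.
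\item[(iii)] If $p=1$, $h(x)=(x-1)/\sqrt N$ and $B=2N$, then $T\ge ce^{N/2}$.
\end{itemize}
\end{prop}

\begin{proof}
Split $\X$ into two parts $\X_\pm$, and let $\nu_\pm$ be probability vectors with supports $\X_\pm$. Put $\gamma=B/2$ and $A(x,\cdot)\propto\nu_\pm+e^{-\gamma}\nu_\mp$ for $x\in\X_\pm$. The log-odds $O_k=\log\{\eta_k(\X_+)/\eta_k(\X_-)\}$ satisfy $O_k=\phi(O_{k-1})+\zeta_k$, where
\[
\phi(s)=s+\log\frac{1+e^{-s-\gamma}}{1+e^{s-\gamma}},\qquad
\zeta_k=\log\frac{\nu_+(e^{\ip{W_k}h})}{\nu_-(e^{\ip{W_k}h})}.
\]
Note that $|\phi(s)-s|\le e^{|s|-\gamma}$. Take $\lambda\propto\nu_++\nu_-$ and $\lambda'\propto e\nu_++\nu_-$, so that $\dH(\lambda,\lambda')=1$.

Let $n\le e^{\gamma/2}/4$, and let $E_n$ be the event $\max_{k\le n}|\zeta_1+\dots+\zeta_k|\le\gamma/4$. On $E_n$, induction shows for both priors that $|O_k|\le\gamma/2$ and
\[
|O_k-O_0-\zeta_1-\dots-\zeta_k|\le ke^{-\gamma/2}\le1/4 .
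\]
Hence $\dH(\eta_n^\lambda,\eta_n^{\lambda'})\ge1/2$ on $E_n$. If $\P(E_n)\ge1/2$, then \eqref{eq:forget} forces $T>n/3$. Case (i) follows at once.

In case (ii) take equal parts and uniform $\nu_\pm$. Then $\E\zeta_k=0$. The Gaussian Poincar\'e inequality, followed by the arithmetic--geometric mean inequality in the denominator, gives
\[
\Var\zeta_k\le2\sigma^2\,\E\frac{\sum_{x\in\X_+}e^{2\sigma W_k(x)}}{(\sum_{x\in\X_+}e^{\sigma W_k(x)})^2}\le\frac{4e^2\sigma^2}N .
\]
By Kolmogorov's inequality, $\P(E_n)\ge1/2$ for $n\le cNB^2/\sigma^2$.

In case (iii) split $\X$ by parity, and let $\nu_\pm(x)\propto\binom{N-1}{x-1}$ on each part. Then
\[
|\zeta_k|=2\operatorname{artanh}\big\{\tanh^{N-1}\big(|W_k|/(2\sqrt N)\big)\big\},
\]
which is at most $6\cdot2^{-N}$ when $|W_k|\le\sqrt N$. Since $\P(|W_k|>\sqrt N)\le2e^{-N/2}$, we get $\P(E_n)\ge1/2$ for $n\le e^{N/2}/4$.
\end{proof}

\subsection{Directed polymers on a torus}

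\begin{prop}\label{prop:polymer}
Let $\X=(\mathbb Z/L\mathbb Z)^d$ with $L\ge2$, let $A_k$ be the lazy simple random walk, and let $h(x)=\beta e_x$ with $\beta>0$. Then \eqref{eq:forget} holds with some $T\le C(d,\beta)L^{d+2}\log L$.
\end{prop}

\begin{proof}
All entries of the $dL$-step transition matrix lie in $[(4d)^{-dL},1]$. So for $n\ge dL$ and any $\lambda$,
\[
\osc\ell_n\le dL\log(4d)+\beta\sum_{k=n-dL+1}^{n-1}\osc W_k .
\]
The right side has mean at most $\bar B=C(d,\beta)L\sqrt{\log L}$. Apply Proposition~\ref{prop:core} with $F=\X$, $b=0$, $\delta=0$, $D=L^d/(4\beta^2)$ and $q=8\bar B$. It gives $\E\osc(P_{T,0}u)\le\frac12\osc u$ for $T=dL+\lceil1024D\bar B^2\rceil$. Lemma~\ref{lem:iterate} below completes the proof.
\end{proof}

The Doeblin argument of \citet{Sinai} gives a bound exponential in $L$ here. We know of no earlier polynomial bound for $d\ge2$ that is valid at all temperatures.

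\subsection{Concluding remarks}

Three limitations remain. The exponent $c\log N$ in Theorem~\ref{thm:finite}(a) is probably not optimal; our lower bounds allow the exponent $2$ for every fixed injective $h$. Theorem~\ref{thm:V} does not treat multidimensional signals with few observed coordinates, and Proposition~\ref{prop:lower}(iii) suggests that some further condition is needed there. Finally, the sequence $(y_n)$ is not allowed to react to the noise.

\section{Proofs and auxiliary results}\label{sec:proofs}

\subsection{Preliminaries}

We write $\nabla_k$ for the gradient with respect to $W_k$.

\begin{lemma}\label{lem:bessel}
Let $\Psi$ be a locally Lipschitz function of $W_1,\dots,W_K$ whose gradient grows at most polynomially. If $\Psi$ takes values in an interval of length $2q$, then
\[
\frac1K\sum_{k=1}^K\E\big|\E[\nabla_k\Psi\mid\F_{k-1}]\big|\le\frac q{\sqrt K}.
\]
\end{lemma}

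\begin{proof}
Let $d_k=\E[\Psi\mid\F_k]-\E[\Psi\mid\F_{k-1}]$. Gaussian integration by parts gives $\E[\nabla_k\Psi\mid\F_{k-1}]=\E[d_kW_k\mid\F_{k-1}]$. By Bessel's inequality, the squared norm of this vector is at most $\E[d_k^2\mid\F_{k-1}]$. Now use $\sum_k\E d_k^2=\Var\Psi\le q^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:moments}
Assume {\rm(A)} and put $G_k=B+\|\ip{W_k}{h_k}\|_V$, so that $\E G_k^2\le4B^2$.
\begin{itemize}
\item[(i)] If $\nu\propto e^\psi\mu_k$ is a probability measure with $|\psi|\le G_kV+r$ for a constant $r\ge0$, then $\nu(V^2)\le5G_k^2+4r$.
\item[(ii)] For $1\le k\le n$,
\[
P_{k+1,k}(V^2)\le5G_k^2+4BV,\qquad P_{n,k}V\le2^{-(n-k)}V+\Gamma_{n,k},
\]
where $\Gamma_{n,k}=5\sum_{j=k}^{n-1}2^{-(j-k)}G_j$ is independent of $\F_{k-1}$ and has mean at most $20B$.
\end{itemize}
\end{lemma}

\begin{proof}
The relative entropy of $\nu$ with respect to $\mu_k$ is $\nu(\psi)-\log\mu_k(e^\psi)\le\nu(\psi)-\mu_k(\psi)$. Also $\mu_k(V)\le B$ by Jensen's inequality. The entropy inequality therefore gives
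\[
\nu(V^2)\le G_k\nu(V)+G_kB+2r+B^2 .
\]
Since $G_k\nu(V)\le\frac12G_k^2+\frac12\nu(V^2)$ and $B\le G_k$, part (i) follows.

The function $\ell_k$ differs from a constant by at most $BV$. So (i) applies to $P_{k+1,k}(z,\cdot)$ with $r=BV(z)$, which is the first bound in (ii). Taking square roots gives $P_{k+1,k}V\le\sqrt5G_k+2\sqrt{BV}\le5G_k+V/2$. Iteration gives the second bound.
\end{proof}

\begin{lemma}\label{lem:iterate}
In the finite setting, suppose that each $A_k$ has a positive diagonal. Suppose that $\E\osc(P_{T,0}u)\le\frac12\osc u$ for every $u$ and every positive $\lambda$, and that the same holds for every time shift of the sequence $(A_k)$. Then \eqref{eq:forget} holds.
\end{lemma}

\begin{proof}
Given $\F_k$, the function $P_{k,0}u$ is fixed, and $P_{k+T,k}$ is the backward kernel of the shifted system started from $\eta_k^\lambda$. Markov kernels do not increase oscillations. Hence $\E\osc(P_{n,0}u)\le2^{-\lfloor n/T\rfloor}\osc u$.

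Now take $u=\log(\lambda'/\lambda)$, and use a superscript $s$ for the initial measure $\lambda e^{su}$. Then $\partial_s\ell_n^s=P^s_{n,0}u$, so
\[
\dH(\eta_n^\lambda,\eta_n^{\lambda'})=\osc(\ell_n^1-\ell_n^0)\le\int_0^1\osc(P^s_{n,0}u)\,\dd s .
\]
Taking expectations gives \eqref{eq:forget}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}

Put $u_k=P_{k,0}u$. This function is $\F_{k-1}$-measurable, takes values in $[0,1]$, and satisfies $P_{n,k}u_k=u_n$. Differentiating under the integral sign and using the Markov property, we get, for $1\le k<n$,
\begin{equation}\label{eq:grad}
\nabla_k\ell_n(z)=P_{n,k}h_k(z),\qquad\nabla_ku_n(z)=\Cov_{P_{n,k}(z,\cdot)}(u_k,h_k).
\end{equation}
Under (A) we have $|h_k|\le BV$, so these gradients grow at most linearly by Lemma~\ref{lem:moments}. Define
\[
\Psi^\pm=\max_{z\in F}\{\ell_n(z)-b(z)\pm qu_n(z)\},\qquad\Psi=\Psi^+-\Psi^-\in[0,2q].
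\]
Let $z^\pm$ be maximisers. Then $u_n(z^+)\ge u_n(z^-)$, and
\[
u_n(z^+)-u_n(z^-)\ge\Theta:=\osc_Fu_n-\frac2q\osc_F(\ell_n-b).
\]
Almost everywhere, $\Psi^\pm$ are differentiable and have the same gradient as any term attaining the maximum. So for $a\in\R^p$ and $\psi=\ip a{h_k}$, equation \eqref{eq:grad} gives
\begin{equation}\label{eq:pair}
\ip a{\nabla_k\Psi}=P_{n,k}\psi(z^+)-P_{n,k}\psi(z^-)+q\Cov_+(u_k,\psi)+q\Cov_-(u_k,\psi),
\end{equation}
where $\Cov_\pm$ is the covariance under $P_{n,k}(z^\pm,\cdot)$. Both covariances carry a plus sign, which is the reason for this choice of $\Psi$. Fix $W_1,\dots,W_{k-1}$. This fixes $u_k$, and we may choose $a$ accordingly.

Under (S), choose $a$ with $|a|^2\le D$ and $\psi=u_k+e+\text{const}$, where $|e|\le\delta V$. Put $M_k^2=\max_FP_{n,k}(V^2)$. Since $\Cov(u_k,u_k+e)\ge-\Var(e)/4$, equation \eqref{eq:pair} gives
\begin{equation}\label{eq:lowerpair}
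\ip a{\nabla_k\Psi}\ge\Theta-2\delta M_k-q\delta^2M_k^2/2 .
\end{equation}

Under (M), let $z\le z'$. The measure $P_{k,k-1}(z',\cdot)$ is the exponential tilt of $P_{k,k-1}(z,\cdot)$ by $c_k(\cdot,z')-c_k(\cdot,z)$. This function is nondecreasing, and its oscillation is at most $\sqrt D\{h_k(z')-h_k(z)\}$. Differentiating along the tilt shows two things: the backward kernels preserve nondecreasing functions, and $\sqrt Dh_k-u_k$ is nondecreasing.

Choose $a=\sqrt D$. The covariances in \eqref{eq:pair} are then covariances of nondecreasing functions, so they are nonnegative. If $u_n(z^+)>u_n(z^-)$, then $z^+>z^-$. Otherwise $z^+$ also attains $\Psi^-$, and we take $z^-=z^+$. In either case $P_{n,k}(\psi-u_k)(z^+)\ge P_{n,k}(\psi-u_k)(z^-)$, so \eqref{eq:lowerpair} holds with $\delta=0$.

In both cases, integrate \eqref{eq:lowerpair} over $W_k,\dots,W_{n-1}$ and use $|a|\le\sqrt D$. This gives
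\[
\sqrt D\,\big|\E[\nabla_k\Psi\mid\F_{k-1}]\big|\ge\E[\Theta-2\delta M_k-q\delta^2M_k^2/2\mid\F_{k-1}].
\]
The vector $a$ no longer appears, so no measurable selection is needed. Take expectations, average over $k$, and apply Lemma~\ref{lem:bessel} with $K=n-1$. \qed

\subsection{Proof of Proposition \ref{prop:lowrank}}

When the $h(x)$ are affinely dependent, $u_k$ need not be of the form $\ip ah+\text{const}$. We shall instead find a time scale on which backward chains that fail to merge can be located from a limited amount of future data. Perturbing the data only at widely spaced times then makes those locations adapted. Put $\bar h=\max_x|h(x)|$.

\begin{lemma}\label{lem:feedback}
Assume {\rm(F)}, and let $1\le k_1<\dots<k_K<n$. Let $\G_j$ be generated by $W_{k_1},\dots,W_{k_j}$ and all $W_k$ with $k\notin\{k_1,\dots,k_K\}$. Let $v_j$ be $\G_j$-measurable vectors with $|v_j|\le1$. For each $\theta>0$ there is $C=C(h,\theta)$ such that, if $K\ge CB^3$,
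\[
\E\max_{z,z'}\sum_{j=1}^K\ip{v_j}{P_{n,k_j}h(z)-P_{n,k_j}h(z')}\le\theta K .
\]
\end{lemma}

\begin{proof}
Condition on $\G_0$. Write $w=(w_1,\dots,w_K)=(W_{k_1},\dots,W_{k_K})$, and in this proof let $\nabla_j$ and $\Delta_j$ be the gradient and Laplacian in $w_j$. Put $\Phi_z(w)=\ell_n(z)$ and $\Phi=\Phi_1$. Each $\Phi_z$ is convex, and $\nabla_j\Phi_z=P_{n,k_j}h(z)$. The second derivatives are covariances, so $\|\nabla_i\nabla_j\Phi\|\le\bar h^2$ and $0\le\Delta_j\Phi\le\bar h^2$.

By \eqref{eq:diam}, $\Phi_z-\Phi$ has oscillation at most $B$ as a function of $w$. Let $Z$ be the maximum in the statement. For $t>0$, convexity gives
\begin{equation}\label{eq:second}
tZ\le\Phi(w+tv)+\Phi(w-tv)-2\Phi(w)+2B .
\end{equation}

Fix a sign, and let $w^{(j)}$ be obtained from $w$ by adding $\pm tv_i$ to $w_i$ for all $i\le j$. Fix an integer $1\le R\le K$. For each $j$, let $i$ be the largest multiple of $R$ with $0\le i<j$. Convexity and the bound on second derivatives give
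\begin{align*}
\Phi(w^{(j)})-\Phi(w^{(j-1)})&\le\pm t\ip{v_j}{\nabla_j\Phi(w^{(j)})}\\
&\le\pm t\ip{v_j}{\nabla_j\Phi(w)}\pm t\ip{v_j}{\nabla_j\Xi_i}+t^2R\bar h^2,
\end{align*}
where $\Xi_i=\Phi(w^{(i)})-\Phi(w)$.

Given $\G_i$, the variable $\Xi_i$ is a smooth function of $w_{i+1},\dots,w_K$, and its oscillation is at most $B$. Indeed $\Xi_0=0$, and for $i\ge1$ the number $e^{\Xi_i}$ is a weighted average of the ratios of the two versions of $e^{\ell_{k_i+1}}$, to which \eqref{eq:diam} applies. So the differences $d_j=\E[\Xi_i\mid\G_j]-\E[\Xi_i\mid\G_{j-1}]$ satisfy $\sum_{j>i}\E d_j^2\le B^2$. Moreover $\nabla_jd_j=\E[\nabla_j\Xi_i\mid\G_j]$, and integration by parts gives
\[
\E|\nabla_jd_j|^2=\E\big[d_j(\ip{w_j}{\nabla_jd_j}-\Delta_jd_j)\big]\le C_0^2(\E d_j^2)^{1/2},
\]
with $C_0^2=2\bar h\sqrt p+\bar h^2$. Since $v_j$ is $\G_j$-measurable, H\"older's inequality now gives
\[
\sum_{i<j\le\min\{i+R,K\}}\big|\E\ip{v_j}{\nabla_j\Xi_i}\big|\le C_0R^{3/4}B^{1/2}.
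\]

There are at most $2K/R$ values of $i$. Sum over $j$ and over both signs, so that the terms $\pm t\ip{v_j}{\nabla_j\Phi(w)}$ cancel. By \eqref{eq:second},
\[
\frac{\E Z}K\le2tR\bar h^2+4C_0\Big(\frac{B^2}R\Big)^{1/4}+\frac{2B}{tK}.
\]
Take $R$ to be a large multiple of $B^2$, then $t$ a small multiple of $1/R$, and then $K\ge CB^3$ with $C$ large.
\end{proof}

For a probability vector $\nu$, let $\nu_w$ be the probability vector proportional to $e^{\ip wh}\nu$.

\begin{lemma}\label{lem:ident}
Let $h$ be injective and $\theta>0$. There is $s=s(h,\theta)>0$ such that, for all probability vectors $\nu,\nu'$ and a standard Gaussian vector $W$,
\[
\P\big(\|\nu_W-\nu'_W\|_{\rm tv}\ge\theta,\ |\nu_W(h)-\nu'_W(h)|<s\big)\le\theta .
\]
\end{lemma}

\begin{proof}
Otherwise there are counterexamples with $s\to0$, and we may assume that they converge to a pair $\nu,\nu'$. By the reverse Fatou lemma, the set of $w$ with $\|\nu_w-\nu'_w\|_{\rm tv}\ge\theta$ and $\nu_w(h)=\nu'_w(h)$ has positive measure. In particular $\nu\ne\nu'$.

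The analytic function $\nu_w(h)-\nu'_w(h)$ must then vanish identically. It is the gradient of $\log\{\nu(e^{\ip wh})/\nu'(e^{\ip wh})\}$, so $h$ has the same law under $\nu$ and $\nu'$. Since $h$ is injective, $\nu=\nu'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowrank}]
We first fix constants. Let $5\varsigma$ be the number given by Lemma~\ref{lem:ident} for $\theta=1/(600N^2)$. Choose an integer $m\ge1$, and then $\kappa>0$, such that
\begin{equation}\label{eq:constants}
2^{-m/2}\le\frac{\varsigma}{8\bar h},\qquad4000Nm\sqrt\kappa\le\min\Big\{1,\frac\varsigma{8\bar h}\Big\}.
\end{equation}
Let $K=\lceil CB^3\rceil$, with $C$ from Lemma~\ref{lem:feedback} for $\theta=\varsigma/(32N^2)$. Of these constants only $K$ depends on $B$.

To count the backward chains that have not merged we use the sum of \citet{Shtarkov},
\[
S(k,l)=\sum_x\max_zP_{l,k}(z,x)\in[1,N].
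\]
Multiplying by a stochastic matrix on either side does not increase this sum. Hence $S(k,l)$ does not increase when $[k,l]$ is enlarged. Also $\dob(P_{l,k})\le S(k,l)-1$.

\medskip\noindent\emph{Step 1: choice of a time scale.}
Put
\[
I=\lceil10^6\log N\rceil,\quad J=\lceil48N\log N/\kappa\rceil,\quad\rho=(J+1)Km,\quad T_0=I\rho^I,
\]
and $T=2T_0$. Then $T\le(C_hB)^{c\log N}$. The function
\[
\bar S(\tau)=\frac1{T_0}\sum_{t=0}^{T_0-1}\E\log S(t,t+\tau)
\]
is nonincreasing and takes values in $[0,\log N]$. So some $\tau\in\{1,\rho,\dots,\rho^{I-1}\}$ satisfies $\bar S(\tau)-\bar S(\rho\tau)\le10^{-6}$. Likewise some $L\in\{Km\tau,2Km\tau,\dots,JKm\tau\}$ satisfies $\bar S(L)-\bar S(L+Km\tau)\le(\log N)/J$.

For $0\le t_0<T_0$ put $t_1=t_0+L$ and $t_2=t_1+Km\tau$, so that $t_2-t_0\le\rho\tau$ and $t_2\le T$. Divide $[t_1,t_2]$ into $Km$ \emph{short intervals} $[l,l+\tau]$. Define the nonnegative variables
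\[
\Delta_1=\log\frac{S(t_0,t_1)}{S(t_0,t_2)},\qquad
\Delta_2=\frac1{Km}\sum_{[l,l+\tau]}\log\frac{S(l,l+\tau)}{S(t_0,t_2)}.
\]
The average of $\E\Delta_1$ over $t_0$ is at most $(\log N)/J$. The average of $\E\Delta_2$ is at most
\[
\bar S(\tau)-\bar S(\rho\tau)+\frac{\rho\tau\log N}{T_0}\le2\cdot10^{-6}.
\]
We can therefore fix a deterministic $t_0$ with
\begin{equation}\label{eq:window}
\E\Delta_1\le\frac\kappa{16N},\qquad\E\Delta_2\le6\cdot10^{-6}.
\end{equation}

\medskip\noindent\emph{Step 2: adapted directions.}
Put $k_j=t_1+(j-1)m\tau$ for $1\le j\le K+1$, so that $k_{K+1}=t_2$. For $i\in\X$ and $k\ge t_0$ let
\[
u^i_k=P_{k,t_0}(\cdot,i),\qquad\hat u_k^i=\max_xu_k^i(x).
\]
Then $\hat u^i_k$ is nonincreasing in $k$, and $\sum_i\hat u^i_k=S(t_0,k)$. For $j\le K$ let
\[
U_j^i=\{z:\ u^i_{k_{j+1}}(z)\ge\hat u^i_{k_{j+1}}-\sqrt\kappa\}.
\]
Say that $i$ is \emph{resolved at $j$} if the set $\{P_{k_{j+1},k_j}h(z):z\in U^i_j\}$ has diameter at most $\varsigma/2$. Let $g_j^i$ be the element of this set given by the smallest $z\in U^i_j$.

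For $i,i'\in\X$, let $v_j^{i,i'}$ be the unit vector along $g^i_j-g_j^{i'}$ if both $i$ and $i'$ are resolved at $j$ and $|g_j^i-g_j^{i'}|\ge3\varsigma$. Otherwise let $v_j^{i,i'}=0$. These vectors are $\F_{k_{j+1}-1}$-measurable, hence $\G_j$-measurable.

Let $Z^{i,i'}\ge0$ be the maximum in Lemma~\ref{lem:feedback} for these vectors, with $n=t_2$. That lemma and Markov's inequality give
\begin{equation}\label{eq:rare}
\P\Big(\max_{i,i'}Z^{i,i'}\ge\varsigma K/2\Big)\le\frac1{16}.
\end{equation}

Call $j$ \emph{separating} if, for all $z,z'$,
\[
\|P_{t_2,k_j}(z,\cdot)-P_{t_2,k_j}(z',\cdot)\|_{\rm tv}\ge\frac1{600N}
\ \Longrightarrow\ |P_{t_2,k_j}h(z)-P_{t_2,k_j}h(z')|\ge5\varsigma .
\]
Each $P_{t_2,k_j}(z,\cdot)$ has the form $\nu_{W_{k_j}}$ with $\nu$ independent of $W_{k_j}$. By Lemma~\ref{lem:ident}, a given $j$ fails to be separating with probability at most $1/600$.

Let $\Omega_0$ be the event that $\Delta_1\le\kappa/N$, that $\Delta_2\le10^{-4}$, and that at least $9K/10$ indices are separating. By \eqref{eq:window} and Markov's inequality, $\P(\Omega_0^c)\le3/16$. We shall show that
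\begin{equation}\label{eq:claim}
\Omega_0\cap\{S(t_0,t_2)\ge5/4\}\subseteq\Big\{\max_{i,i'}Z^{i,i'}\ge\varsigma K/2\Big\}.
\end{equation}
With \eqref{eq:rare}, this gives $\P(S(t_0,t_2)\ge5/4)\le1/4$. The proposition follows, because
\[
\dob(P_{T,0})\le\dob(P_{t_2,t_0})\le\min\{1,S(t_0,t_2)-1\}.
\]

The rest of the argument is deterministic and takes place on the left side of \eqref{eq:claim}. Write $\omega_i=\hat u^i_{t_2}$, and let $z^i$ maximise $u_{t_2}^i$. Since $S(t_0,t_1)-S(t_0,t_2)\le N\Delta_1$, we have
\begin{equation}\label{eq:leak}
\omega_i\le\hat u_l^i\le\omega_i+\kappa\qquad(t_1\le l\le t_2).
\end{equation}

\medskip\noindent\emph{Step 3: two chains that stay apart.}
For a short interval $[l,l+\tau]$, put
\[
r_l(i)=\sum_xu_l^i(x)\max_zP_{l+\tau,l}(z,x).
\]
Then $r_l(i)\ge\hat u^i_{l+\tau}\ge\omega_i$ and $\sum_ir_l(i)=S(l,l+\tau)$. Call the interval \emph{good for $i$} if $r_l(i)\le1.1\,\omega_i$.

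Give $i$ the weight $\omega_i/S(t_0,t_2)$; these weights sum to one. With $y=S(l,l+\tau)/S(t_0,t_2)$, the total weight of those $i$ for which the interval is not good is at most
\[
\min\{1,10(y-1)\}\le11\log y .
\]
Call $i$ \emph{regular} if $\omega_i\ge1/(100N)$ and at least nine tenths of the short intervals are good for $i$. The irregular $i$ have total weight at most $0.01+110\Delta_2\le0.021$. Hence
\[
\sum_{i\text{ regular}}\omega_i\ge0.979\cdot\tfrac54>\tfrac65 .
\]
Pick a regular $i'$. Since $\sum_iu^i_{t_2}(z^{i'})=1$, some regular $i$ has $u^i_{t_2}(z^{i'})\le\frac56\omega_i$. Testing against the function $u^i_{k_j}$ gives
\begin{equation}\label{eq:apart}
\|P_{t_2,k_j}(z^i,\cdot)-P_{t_2,k_j}(z^{i'},\cdot)\|_{\rm tv}\ge\frac{\omega_i}6\ge\frac1{600N}\qquad\text{for all }j .
\end{equation}

\medskip\noindent\emph{Step 4: every regular $i$ is resolved at $4K/5$ or more indices.}
For at least $4K/5$ indices $j$, at least half of the $m$ short intervals in $[k_j,k_{j+1}]$ are good for $i$. Fix such a $j$, and put $C_l=\{x:u_l^i(x)\ge0.9\,\omega_i\}$.

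Let $[l,l+\tau]$ be good, let $z,z'\in C_{l+\tau}$, and write $\nu=P_{l+\tau,l}(z,\cdot)$ and $\nu'=P_{l+\tau,l}(z',\cdot)$. From $\nu\wedge\nu'=\nu+\nu'-\nu\vee\nu'$ we get
\[
(\nu\wedge\nu')(u_l^i)\ge u^i_{l+\tau}(z)+u^i_{l+\tau}(z')-r_l(i)\ge0.7\,\omega_i .
\]
By \eqref{eq:leak} and \eqref{eq:constants}, $u_l^i\le1.4\,\omega_i$. So $\nu\wedge\nu'$ has mass at least $1/2$.

Run two backward chains in steps of length $\tau$, from any two points of $U_j^i$ at time $k_{j+1}$ down to time $k_j$. Couple them maximally at each step, and keep them together once they meet. For either chain, the nonnegative variable $\hat u_l^i-u_l^i(X_l)$ has mean at most $\kappa+\sqrt\kappa$, by \eqref{eq:leak}. Hence $X_l\notin C_l$ with probability at most $2\sqrt\kappa/(0.1\,\omega_i)\le2000N\sqrt\kappa$.

The chains therefore fail to meet with probability at most $2^{-m/2}+4000Nm\sqrt\kappa\le\varsigma/(4\bar h)$. Their expectations of $h(X_{k_j})$ differ by at most $\varsigma/2$, so $i$ is resolved at $j$.

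\medskip\noindent\emph{Step 5: proof of \eqref{eq:claim}.}
By \eqref{eq:leak} and Markov's inequality, $P_{t_2,k_{j+1}}(z^i,U_j^i)\ge1-\sqrt\kappa$. So whenever $i$ is resolved at $j$,
\begin{equation}\label{eq:predict}
|P_{t_2,k_j}h(z^i)-g_j^i|\le\varsigma/2+2\bar h\sqrt\kappa\le\varsigma .
\end{equation}
Take the pair $i,i'$ from Step 3. By \eqref{eq:predict}, each $j$ with $v_j^{i,i'}\ne0$ satisfies
\[
\ip{v_j^{i,i'}}{P_{t_2,k_j}h(z^i)-P_{t_2,k_j}h(z^{i'})}\ge\varsigma .
\]
By Step 4, at least $K/2$ indices $j$ are separating and have both $i$ and $i'$ resolved. For these, \eqref{eq:apart} and \eqref{eq:predict} give $|g_j^i-g_j^{i'}|\ge3\varsigma$, so $v_j^{i,i'}\ne0$. Thus $Z^{i,i'}\ge\varsigma K/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

Part (a) follows from Proposition~\ref{prop:lowrank} and Lemma~\ref{lem:iterate}, because $\osc(Pu)\le\dob(P)\osc u$.

For (b), apply Proposition~\ref{prop:core} with $F=\X$, $b=\log A_n(1,\cdot)$, $\delta=0$, $q=8B$ and $n=T$. By \eqref{eq:diam}, $\osc(\ell_n-b)\le B$. The first two terms on the right of \eqref{eq:core} are then each at most $1/4$, and Lemma~\ref{lem:iterate} applies.

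For (c), write $\log(\lambda'/\lambda)=\dH(\lambda,\lambda')\,u+\text{const}$ with $u\in[0,1]^N$. Fix $s\in[0,1]$, and let $\mathbf E$, $\mathbf{Var}$ and $\mathbf{Cov}$ refer to the path law on $[0,n]$ with initial measure $\lambda^s=\lambda^{1-s}(\lambda')^s$. Define $u_k(x)=\mathbf E[u(X_0)\mid X_k=x]$, with the value $0$ at unreachable states. This function is $\F_{k-1}$-measurable, and $u_k(X_k)$ is a reverse martingale under $\mathbf E$.

Let $\Psi=\mathbf Eu(X_0)$. If $\ip ah-u_k$ is constant, then for $1\le k\le n$,
\[
\ip a{\nabla_k\Psi}=\mathbf{Var}\,u_k(X_k)\ge\mathbf{Var}\,u_n(X_n).
\]
As in the proof of Proposition~\ref{prop:core}, Lemma~\ref{lem:bessel} gives $\E\,\mathbf{Var}\,u_n(X_n)\le\frac12\sqrt{D(h)/n}$. Finally,
\[
\partial_s\eta_n^{\lambda^s}(\varphi)=\dH(\lambda,\lambda')\,\mathbf{Cov}(u_n(X_n),\varphi(X_n)).
\]
Integrating over $s$ and applying the Cauchy--Schwarz inequality proves (c). \qed

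\subsection{Proof of Theorem \ref{thm:V}}

Put $R=200B$. Following \citet{HM}, we use the seminorm
\[
[u]=\sup_{z,z'}\frac{|u(z)-u(z')|}{2R+V(z)+V(z')}=\min_{a_0\in\R}\sup_z\frac{|u(z)-a_0|}{R+V(z)}.
\]
The two expressions agree because pairwise intersecting compact intervals have a common point. All the functions to which we apply the seminorm are continuous, so these suprema are measurable.

\medskip\noindent\emph{Contraction over one block.}
Let $T=\lceil10^{15}DB^4\rceil$ and $k\ge1$. Let $u$ be an $\F_{k-1}$-measurable function with $[u]<\infty$, assumed nondecreasing in case (M). We claim that
\begin{equation}\label{eq:block}
\E\big([P_{k+T,k}u]\mid\F_{k-1}\big)\le\tfrac12[u].
\end{equation}
We may assume that $[u]=1$ and $|u|\le R+V$. Let $u'$ be the truncation of $u$ to $[-R,R]$, so that $|u-u'|\le V$. By Lemma~\ref{lem:moments},
\[
[P_{k+T,k}(u-u')]\le2^{-T}+\Gamma_{k+T,k}/R,
\]
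and the right side has conditional mean at most $2^{-T}+1/10$.

The open set $\mathcal C=\{V<20R\}$ is nonempty, because $\mu_k(V)\le B$. Taking for $a_0$ a value of $P_{k+T,k}u'$ on $\mathcal C$ gives
\[
[P_{k+T,k}u']\le\tfrac2{21}+R^{-1}\osc_{\mathcal C}(P_{k+T,k}u').
\]
Condition on $\F_k$, and apply Proposition~\ref{prop:core} to the system started from $\eta^\lambda_k$, the function $(u'+R)/(2R)$ and a finite set $F\subset\mathcal C$. Take $b=0$ and $q=10^6B^2$. Here $\osc_F\ell_{k+T}\le40BR=8000B^2$, and Lemma~\ref{lem:moments} gives
\[
M^2\le20B^2+4B(20R+20B)=16100B^2.
\]
The four terms in \eqref{eq:core} are then at most $0.016$, $0.05$, $0.001$ and $0.009$, with sum less than $1/10$. Let $F$ increase to a dense subset of $\mathcal C$. We find that $R^{-1}\osc_{\mathcal C}(P_{k+T,k}u')$ has conditional mean at most $1/5$. Adding the bounds proves \eqref{eq:block}.

For an incomplete block, Lemma~\ref{lem:moments} gives $[P_{n,k}u]\le(1+\Gamma_{n,k}/R)[u]$. This has conditional mean at most $1.1\,[u]$.

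\medskip\noindent\emph{Interpolation between the priors.}
Let $\ell_n$ and $\ell_n'$ correspond to $\lambda$ and $\lambda'$. Put $u=\ell_1'-\ell_1$, so that $[u]\le2B$. For $s\in[0,1]$, run the recursion from time $1$ with $\ell_1$ replaced by $\ell_1+su$, and mark the resulting objects with a superscript $s$. Since $|\ell_1+su|\le BV$, all the preceding estimates apply, and
\[
\ell_n'-\ell_n=\int_0^1P^s_{n,1}u\,\dd s .
\]
In case (M), $|u(z')-u(z)|\le\sqrt D\{h_1(z')-h_1(z)\}$ for $z\le z'$. So $u$ is the difference of the nondecreasing functions $u+\sqrt Dh_1$ and $\sqrt Dh_1$, whose seminorms sum to at most $4\sqrt DB$. The backward kernels preserve monotonicity. In both cases, iterating \eqref{eq:block} gives
\[
\E[\ell_n'-\ell_n]\le4.4\sqrt DB\,2^{-\lfloor(n-1)/T\rfloor}\le9\sqrt DB\,2^{-n/T},
\]
where the square brackets denote the seminorm.

\medskip\noindent\emph{Passage to the $V$-norm.}
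Let $\nu^s$ be the probability measure proportional to $\exp\{(1-s)\ell_n+s\ell_n'+\ip{W_n}{h_n}\}\mu_n$. Then $\nu^0=\eta_n^\lambda$ and $\nu^1=\eta_n^{\lambda'}$, and Lemma~\ref{lem:moments}(i) gives $\nu^s(V^2)\le5G_n^2$. For $|\varphi|\le V$,
\[
|\partial_s\nu^s(\varphi)|=|\Cov_{\nu^s}(\varphi,\ell_n'-\ell_n)|\le5G_n^2(R+1)[\ell_n'-\ell_n].
\]
The variable $G_n$ is independent of $\ell_n'-\ell_n$. Hence
\[
\E\|\eta_n^\lambda-\eta_n^{\lambda'}\|_V\le20B^2\cdot201B\cdot9\sqrt DB\,2^{-n/T}\le T\,2^{-n/T}.
\]
The almost sure statement follows from Markov's inequality and the Borel--Cantelli lemma. \qed

\end{document}
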